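# Identification and kernel estimation of a stationary process from renewal sampled data without time stamps

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary $\mathbb R^d$-valued process, continuous in probability, is sampled at the epochs of an independent renewal process with known gap law. Only the sampled values are recorded. If the gaps have a finite moment of some positive order, the sampled sequence determines the law of every such process if and only if the characteristic function of the gaps is one-to-one. The same condition characterizes the existence of an estimator that is strongly consistent for all ergodic processes.

Minimax uniform rates are then obtained for the joint density on a compact interval of positive lags. Here the process is strong mixing at a polynomial rate of order greater than one, and the density is Lipschitz with $r\ge2$ bounded derivatives in the lag. For gamma gaps of shape $a$, the rate is $(\log n)^{-r(1-a/2)}$ if $a<2$ and $(\log\log n)^{-r}$ if $a=2$. If $a>2$, no estimator is uniformly consistent. No gap law gives a rate faster than $(\log n)^{-r}$.

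*AMS classifications:* Primary: 62G07, 62M09; Secondary: 60G10, 60K05

*Keywords:* Renewal sampling; Aliasing; Strong mixing; Density estimation; Minimax rate

## 1. Introduction

Let $X=\{X(t),-\infty<t<\infty\}$ be a strictly stationary $\mathbb R^d$-valued process, measurable and continuous in probability. All processes to be sampled are assumed to have these properties. Let $t_k=\tau_1+\dots+\tau_k$, where the gaps $\tau_i>0$ are i.i.d., independent of $X$, with known law $G$. The data are $Y_k=X(t_k)$, $1\le k\le n$. The instants $t_k$ are not recorded.

We ask when such data determine the law of $X$, and how accurately they determine the joint density $f(x;s)$, $x\in\mathbb R^{2d}$, of $(X(0),X(s))$. The density estimators to be used are
$$
f_n(x;s)=\sum_{k=1}^N\frac{w_k(s)}{(n-k)b^{2d}}\sum_{j=1}^{n-k}K\Big(\frac{x-(Y_j,Y_{j+k})}{b}\Big),\tag{1.1}
$$
where $K$ is the standard normal density on $\mathbb R^{2d}$, $b$ is a bandwidth and the $w_k(s)$ are signed weights.

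Masry (1983) and Wu (1997) estimated the marginal density from these data. The marginal law is unaffected by sampling, but the dependence structure may be aliased. Shapiro and Silverman (1960) showed that the covariances of $Y$ determine a square integrable spectral density if the characteristic function of $G$ is one-to-one. They found aliasing when the Laplace transform of $G$ takes a value twice in the open right half-plane. Some laws satisfy neither condition (Example 3.2).

Beutler (1970) developed the second-order theory, and Masry (1978) replaced it by one that uses the time stamps. Srivastava and Sengupta (2011) treated band-limited spectra and minimum spacings, and noted that the consistency of Beutler's estimator had not been proved. Beyond second order, Kingman (1963) showed that Poisson sampling determines the law of a process. Chorowski and Trabs (2016) obtained minimax rates for scalar diffusions. For a scenery on a finite cycle seen along a random walk, distinct Fourier coefficients suffice for identification (Matzinger and Lember, 2006) but are not necessary (Finucane et al., 2014).

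**Definition 1.1.** The law $G$ is *alias-free* for a class of processes if any two members of the class whose sampled sequences have the same law also have the same finite-dimensional distributions.

**Definition 1.2.** The strong mixing coefficient $\alpha(t)$ of $X$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X(u),u\le0)$ and $B\in\sigma(X(u),u\ge t)$.

Our first aim is to characterize alias-free sampling. Theorem 3.1 shows that the condition of Shapiro and Silverman, with no further assumption on $G$, gives identification of the whole law, and consistent estimation of it for ergodic processes. If $G$ has a moment of some positive order, the condition is also necessary. When it fails, there are two different polynomially mixing processes whose sampled sequences have exactly the same law.

Our second aim is to find the optimal accuracy. Under mixing and smoothness assumptions, Theorem 3.2 gives a logarithmic lower bound for every $G$, and the exact minimax rate for every gamma law. In particular Poisson sampling is not optimal in this problem: gamma gaps of shape $a<1$ give a faster rate.

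Below, $C$ stands for a finite positive constant that may change from line to line and is uniform over the class of processes considered.

## 2. Assumptions and preliminaries

Let $G_k$ be the law of $t_k$, and let $\mathbb H=\{z:\operatorname{Re}z>0\}$. Denote
$$
\phi(\omega)=Ee^{i\omega\tau_1}\ \ (\omega\in\mathbb R),\qquad \Phi(z)=Ee^{-z\tau_1}\ \ (z\in\overline{\mathbb H}),\qquad V(c)=\sum_{k\ge1}\Big|\int c\,dG_k\Big|.
$$
Fix $\kappa>1$, an integer $r\ge2$ and $I=[s_1,s_2]$ with $0<s_1<s_2$. Put $J=[s_1/2,2s_2]$.

**Assumption 1.** $E\tau_1^\delta<\infty$ for some $0<\delta\le1$.

**Assumption 2.** $\alpha(t)\le L(1+t)^{-\kappa}$ for all $t\ge0$.

**Assumption 3.** For $s\in J$ the density $f(x;s)$ exists and satisfies
$$
|f(x;s)-f(y;s)|\le L\|x-y\|,\qquad |\partial_s^jf(x;s)|\le L\quad(0\le j\le r).
$$

These assumptions are in force only where stated. Let $\mathcal P$ be the class of processes satisfying Assumptions 2 and 3, where $L$ is fixed and exceeds a constant depending only on $d,\kappa,r,I$. Define
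$$
R_n=\inf_{\hat f}\ \sup_{X\in\mathcal P}\ E\sup_{x\in\mathbb R^{2d},\,s\in I}|\hat f(x;s)-f(x;s)|,
$$
the infimum being over all estimators based on $Y_1,\dots,Y_n$.

The following lemmas are proved in Appendix A. The first two give identification.

**Lemma 2.1.** *Suppose $\phi$ is one-to-one. Then $\phi$ vanishes at infinity and $\Phi$ is one-to-one on $\overline{\mathbb H}$. For all $s\ge0$ and $h,\varepsilon>0$ there is a real polynomial $\Pi$ with $\Pi(0)=0$ such that*
$$
\Big\|\Pi(T)-\frac1h\int_s^{s+h}U_t\,dt\Big\|\le\varepsilon,\qquad T=\int U_t\,dG(t),\tag{2.1}
$$
*for every strongly continuous unitary group $\{U_t\}$ on a Hilbert space.*

**Lemma 2.2.** *Suppose $\phi$ is one-to-one.*

(i) *If the sampled sequences of processes $X^{(n)}$ converge in law to that of a process $X$, then the finite-dimensional distributions of $X^{(n)}$ converge weakly to those of $X$.*

(ii) *If $X$ is ergodic, so is $Y$.*

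The next lemma produces a function that sampling cannot detect.

**Lemma 2.3.** (i) *Suppose Assumption 1 holds and $\phi$ is not one-to-one. For every $\beta>0$ there is an entire function $c\not\equiv0$, real on $\mathbb R$, with $c(0)=c'(0)=0$, $V(c)=0$ and*
$$
|c(t)|+|c'(t)|+|c''(t)|\le C(1+t)^{-\beta},\qquad t\ge0.
$$
(ii) *If $\Phi$ is not one-to-one on $\mathbb H$, such a function exists with the bound $Ce^{-\beta t}$ for some $\beta>0$.*

To turn $c$ into a pair of processes, we use regenerative phenomena (Kingman, 1972), whose whole law is determined by one function of the lag. Let $\rho(t)$ be either $(1+t)^\kappa$ or $e^{\eta t}$ with $\eta>0$, and put $\ell(t)=\rho(t)^{-1}(1+t)^{-3}$.

**Lemma 2.4.** *There are $\varepsilon_0>0$, $p_\infty\in(0,1)$ and a smooth function $p$ on $[0,\infty)$, depending only on $\rho$, with the following property. For every real $c\in C^2[0,\infty)$ with*
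$$
c(0)=c'(0)=0,\qquad |c|+|c'|+|c''|\le\varepsilon_0\ell,\tag{2.2}
$$
*there is a $\{0,1\}$-valued process $Z^c$ such that*

(i) $P(Z^c(0)=1)=p_\infty$ *and* $P(Z^c(t)=1\mid Z^c(0)=1)=p(t)+c(t)$;

(ii) $\alpha(t)\le4/\rho(t)$;

(iii) *for every $G$, the total variation distance between the laws of $(Z^c(t_k))_{k\le n}$ and $(Z^0(t_k))_{k\le n}$ is at most $8nV(c)$.*

Call $c$ *admissible* if it satisfies (2.2) with $\rho(t)=(1+t)^\kappa$, and $|c^{(j)}|\le1$ on $J$ for $0\le j\le r$.

**Lemma 2.5.** *If $c_n$ is admissible and $nV(c_n)\to0$, then $R_n\ge C^{-1}\sup_I|c_n|$ for all large $n$.*

**Lemma 2.6.** *Let $\Lambda=\sum_{k\le N}\sup_I|w_k|$. If Assumption 2 holds and $N\le n/2$, then*
$$
E\sup_{x,\,s\in I}|f_n(x;s)-Ef_n(x;s)|\le C\Lambda b^{-2d}(N/n)^{1/2}.
$$

The last two lemmas concern the gamma laws
$$
dG(t)=t^{a-1}e^{-t}\,dt/\Gamma(a).\tag{2.3}
$$

**Lemma 2.7.** *Assume (2.3) with $0<a\le2$. Put $\Omega=\varepsilon N^{1-a/2}$ if $a<2$, where $\varepsilon=\varepsilon(a)>0$ is small, and $\Omega=(2\pi)^{-1}\log N$ if $a=2$. Let $b=\Omega^{-r}$. For large $N$ there are weights with $\Lambda\le CN^3e^N$ such that, under Assumption 3,*
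$$
\sup_{x,\,s\in I}|Ef_n(x;s)-f(x;s)|\le C\Omega^{-r}.
$$

**Lemma 2.8.** *Assume (2.3) with $0<a\le2$. For every large $\Omega$ there is an admissible $c$ with $\sup_I|c|\ge C^{-1}\Omega^{-r}$ and*
$$
V(c)\le\begin{cases}C\exp(-\Omega^{2/(2-a)}/C),&a<2,\\ C\exp(-e^{\Omega/4}/C),&a=2.\end{cases}
$$

## 3. Identification of $X$ and uniform convergence of $f_n$

**Theorem 3.1.** *Under Assumption 1 the following are equivalent.*

(a) *$\phi$ is one-to-one on $\mathbb R$.*

(b) *$G$ is alias-free for the class of all processes.*

(c) *There are estimators of the law of $X$, based on $Y_1,\dots,Y_n$, such that for every ergodic $X$, almost surely, all the estimated finite-dimensional distributions converge weakly to the true ones.*

(d) *$G$ is alias-free for the two-valued processes with $\alpha(t)=O(t^{-\kappa})$.*

(e) *Among square integrable processes, the covariances of $Y$ determine those of $X$.*

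*Condition (a) implies the others without Assumption 1.*

**Proof.** Assume (a). Lemma 2.2(i), applied to a constant sequence, gives (b). For (e), apply (2.1) to the shift group of $X$ and the centered coordinates of $X(0)$. The covariances of $Y$ then determine the averages of the covariances of $X$ over every $[s,s+h]$, and we let $h\to0$.

For (c), let $\varrho$ metrize weak convergence of laws on $(\mathbb R^d)^{\mathbb N}$. By separability there are processes $X^{[1]},X^{[2]},\dots$ whose sampled laws $\nu^{[j]}$ are dense in the set of all sampled laws. Let $\nu_n$ be the empirical law of the $n$ sequences $(Y_i,\dots,Y_n,0,0,\dots)$, $i\le n$. Let $j_n$ be the first index at which $\varrho(\nu^{[j]},\nu_n)$ is within $1/n$ of its infimum over $j$. The estimator is the law of $X^{[j_n]}$. If $X$ is ergodic with sampled law $\nu$, then Lemma 2.2(ii) and the ergodic theorem give
$$
\varrho(\nu^{[j_n]},\nu)\le2\varrho(\nu_n,\nu)+1/n\to0\quad\text{a.s.}
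$$
Now Lemma 2.2(i) yields (c).

Each of (b) and (c) implies (d), since strong mixing processes are ergodic. Finally, suppose (a) fails. Take $c$ from Lemma 2.3(i) with $\beta=\kappa+3$, multiplied by a small constant so that it is admissible. Let $\mathbf e$ be a unit vector. By Lemma 2.4, $Z^c\mathbf e$ and $Z^0\mathbf e$ have $\alpha(t)=O(t^{-\kappa})$ and different covariances, while their sampled sequences have the same law. Thus (d) and (e) fail. ∎

The two processes just constructed have integrable covariances, hence bounded spectral densities. So, under Assumption 1, (a) is necessary also in the original problem of Shapiro and Silverman.

**Theorem 3.2.** *The minimax risk over $\mathcal P$ has the following properties.*

(i) *Under Assumption 1, $R_n\to0$ if and only if $\phi$ is one-to-one.*

(ii) *For every $G$, $\liminf\,(\log n)^rR_n>0$.*

(iii) *For the gamma laws (2.3),*
$$
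R_n\asymp\begin{cases}(\log n)^{-r(1-a/2)},&0<a<2,\\ (\log\log n)^{-r},&a=2,\\ 1,&a>2.\end{cases}
$$

*The upper bounds are attained by estimators of the form (1.1).*

**Proof.** Define $m_x(t)=b^{-2d}EK(b^{-1}(x-(X(0),X(t))))$. Then $0\le m_x\le b^{-2d}$ and
$$
Ef_n(x;s)=\sum_{k=1}^Nw_k(s)\int m_x\,dG_k.\tag{3.1}
$$
By Assumption 3,
$$
|m_x(t)-f(x;t)|\le Cb,\qquad|m_x^{(j)}(t)|\le L\qquad(t\in J,\ 0\le j\le r).\tag{3.2}
$$

(i) Let $\phi$ be one-to-one, and fix small $b,h,\varepsilon>0$. Since $K$ is a product kernel, $m_x(t)=\langle U_t\xi,\xi'\rangle$, where $U_t$ is the shift group of $X$ and $\|\xi\|,\|\xi'\|\le b^{-d}$. At each point $s$ of a finite grid of mesh $h$ in $I$, let $w_k(s)$ be the coefficients of the polynomial in (2.1). Elsewhere use the weights of the nearest grid point. By (3.1), (3.2) and Lemma 2.6,
$$
\limsup R_n\le C(b+h)+\varepsilon b^{-2d}.
$$
The right side can be made arbitrarily small, and letting the parameters vary slowly with $n$ gives a uniformly consistent estimator.

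If $\phi$ is not one-to-one, apply Lemma 2.5 to the function $c$ in the proof of Theorem 3.1. It is entire and nonzero, so $\sup_I|c|>0$ and $\liminf R_n>0$.

(ii) Divide $I$ into $N+1$ equal intervals. On each put a smooth bump of height one whose $j$th derivative is at most $CN^j$, $j\le r$. Some linear combination $\psi$ of these bumps, with largest coefficient of modulus one, satisfies the $N$ equations $\int\psi\,dG_k=0$, $1\le k\le N$. For a small fixed $\varepsilon$, the function $c=\varepsilon N^{-r}\psi$ is admissible. Since $P(t_k\le s_2)\le e^{s_2}\Phi(1)^k$, we have $V(c)\le C\Phi(1)^N$. Take $N$ to be a large multiple of $\log n$ and use Lemma 2.5.

(iii) Let $a\le2$. Use Lemma 2.7 with $N=\lfloor\frac14\log n\rfloor$. The bias has the asserted order, and the stochastic error is $O(n^{-1/5})$ by Lemma 2.6. For the lower bound use Lemma 2.8, with $\Omega$ a large multiple of $(\log n)^{1-a/2}$ if $a<2$, and $\Omega=8\log\log n$ if $a=2$. Then $nV(c)\to0$ and Lemma 2.5 applies.

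If $a>2$, then $\phi(\omega)=(1-i\omega)^{-a}$ takes the same value at $\omega=\pm\tan(\pi/a)$. The proof of (i) gives $\liminf R_n>0$, and the zero estimator gives $R_n\le L$. ∎

The processes used in the counterexamples and lower bounds have jumps. No necessity statement is made for classes restricted to continuous paths.

**Example 3.1.** Condition (a) holds for gamma laws with $a\le2$, because $|\phi(\omega)|$ determines $|\omega|$ and $\operatorname{Im}\phi(\omega)$ has the sign of $\omega$. It holds for all mixtures of exponential laws, by the same argument with $\operatorname{Re}\phi$ in place of $|\phi|$. It fails for the uniform law on $[0,1]$, where $\phi(2\pi)=\phi(4\pi)$.

It also fails whenever $P(\tau_1\le t)=o(t^2)$ as $t\to0$. Indeed, under (a), Lemma 2.1 shows that $\Phi$ is real only on the real axis, so it omits $(-\infty,0]$. Harnack's inequality for $\operatorname{Re}\sqrt\Phi$ then gives $\Phi(u)\ge\Phi(1)u^{-2}$ for $u\ge1$, whereas the hypothesis gives $\Phi(u)=o(u^{-2})$. Thus lognormal and inverse Gaussian gaps are not alias-free for the class of all processes.

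**Example 3.2.** Let $\tau_1$ be a sum of independent standard exponential variables, whose number is Poisson with mean $2\pi$, conditioned to be positive. Then
$$
\Phi(z)=(e^{2\pi/(1+z)}-1)/(e^{2\pi}-1).
$$
Since $1/(1+z)$ maps $\mathbb H$ onto an open disc of diameter one, $\Phi$ is one-to-one on $\mathbb H$. However, $\phi(1)=\phi(-1)$. By Theorem 3.1, aliasing occurs at every polynomial mixing rate. The following result shows that it does not occur at an exponential rate.

**Proposition 3.1.** *Suppose $G$ has a square integrable density. Then $G$ is alias-free for the class of processes with exponentially decreasing $\alpha(t)$ if and only if $\Phi$ is one-to-one on $\mathbb H$.*

**Proof.** Necessity follows from Lemmas 2.3(ii) and 2.4, with $\rho(t)=e^{\beta t/2}$.

For sufficiency, let $c$ be continuous on $[0,\infty)$, with $V(c)=0$ and $c(t)=c_\infty+O(e^{-2\eta t})$ for some $\eta>0$. We claim that $c=0$. Letting $k\to\infty$ in $\int c\,dG_k=0$ gives $c_\infty=0$. The law $d\tilde G=e^{-\eta t}dG/\Phi(\eta)$ has a one-to-one characteristic function and a density $\tilde g\in L^2(\mathbb R)$. Put $\tilde c(t)=e^{\eta t}c(t)1_{\{t\ge0\}}$, which is also in $L^2(\mathbb R)$.

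Let $U_t\xi=\xi(\cdot+t)$ and $T=\int U_t\,d\tilde G$. Then $\langle T^k\tilde c,\tilde g\rangle=\int\tilde c\,d\tilde G_{k+1}=0$ for $k\ge1$. By (2.1), $(T\tilde c)(s)=\langle U_s\tilde c,\tilde g\rangle=0$ for $s\ge0$. Hence $T^k\tilde c$ vanishes on $[0,\infty)$, and $\langle T^k\tilde c,\tilde c\rangle=0$ for $k\ge1$. Using (2.1) again, with $s=0$ and $h\to0$, gives $\tilde c=0$.

Now take two processes in the class with the same sampled law, and consider the difference of their product moments (A.1) below. Its integral against every $G_{k_1}\otimes\dots\otimes G_{k_m}$ is zero. By the covariance inequality for strong mixing, it tends to a limit exponentially fast in each lag, uniformly in the others. Applying the claim to one lag at a time shows that it vanishes. ∎

## Appendix A

**Proof of Lemma 2.1.** Since $\phi(-\omega)=\overline{\phi(\omega)}$, the function $\operatorname{Im}\phi$ has no zero on $(0,\infty)$, and so has constant sign there. We use weak limits of characters, a standard device in harmonic analysis (compare de Leeuw and Katznelson, 1970).

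Let $\omega_j\to\infty$. Along a subsequence, $e^{i\omega_jt}$ converges weakly in $L^2(G)$ to some $\chi$. For every real $\omega$,
$$
\lim_l\lim_j\phi(\omega+\omega_j-\omega_l)=\int e^{i\omega t}|\chi(t)|^2\,dG(t).
$$
The imaginary part of the right side therefore never changes sign on $\mathbb R$. Being odd, it is zero. So the measure $|\chi|^2dG$ is symmetric about $0$. It is carried by $(0,\infty)$, hence $\chi=0$ and $\phi(\omega_j)\to0$. Thus $\phi$ vanishes at infinity.

As the Poisson integral of its boundary values, $\Phi$ is now continuous on $\overline{\mathbb H}\cup\{\infty\}$, with $\Phi(\infty)=0$. Since $\phi$ has no zero, $\Phi$ is one-to-one on the boundary, including $\infty$. By the argument principle it maps $\overline{\mathbb H}\cup\{\infty\}$ homeomorphically onto the closure of a Jordan domain $D$, conformally in the interior.

The function $v(z)=h^{-1}\int_s^{s+h}e^{-zt}dt$ is analytic in $\mathbb H$, continuous on $\overline{\mathbb H}$ and vanishes at $\infty$. By Walsh's theorem, every function continuous on $\overline D$ and analytic in $D$ is a uniform limit of polynomials (a case of Mergelyan's theorem; Rudin, 1987, Theorem 20.5). Applying this to $v\circ\Phi^{-1}$ gives $\Pi$ with $\sup|\Pi\circ\Phi-v|\le\varepsilon/2$.

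Replacing $\Pi(\zeta)$ by the average of $\Pi(\zeta)$ and $\overline{\Pi(\bar\zeta)}$ makes it real. Since $|\Pi(0)|\le\varepsilon/2$, the constant term can be removed. Now (2.1) follows from the spectral theorem. ∎

**Proof of Lemma 2.2.** (i) Let $\psi_j(y)=e^{i\langle\theta_j,y\rangle}$, $0\le j\le m$. Let $U_t$ be the shift group on $L^2$ of the law of $X$, and let $A_j$ be multiplication by $\psi_j(X(0))$. For $u\in[0,\infty)^m$ define
$$
M(u)=E\prod_{j=0}^m\psi_j(X(u_1+\dots+u_j))=\langle A_0U_{u_1}A_1\cdots U_{u_m}A_m1,1\rangle.\tag{A.1}
$$
Since the gaps are independent, the corresponding moment of $Y$ at lags $k_1,\dots,k_m$ is
$$
\int M\,d(G_{k_1}\otimes\dots\otimes G_{k_m})=\langle A_0T^{k_1}A_1\cdots T^{k_m}A_m1,1\rangle.\tag{A.2}
$$
Let $M_h(u)$ be the average of $M$ over $u+[0,h]^m$. By (2.1), $M_h(u)$ is within $(1+\varepsilon)^m-1$ of a finite linear combination of the moments (A.2), with coefficients that do not depend on the process. Hence $M_h^{(n)}(u)\to M_h(u)$ for all $u$ and $h$.

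To remove the averaging, put $D_{nj}(t)=\|\psi_j(X^{(n)}(t))-\psi_j(X^{(n)}(0))\|_2$. Average the inequality $D_{nj}(t)\le D_{nj}(t+v)+D_{nj}(v)$ over $v\in[0,h]$ to get
$$
\sup_{t\le h}D_{nj}(t)\le4\Big(\frac1{2h}\int_0^{2h}D_{nj}(v)^2dv\Big)^{1/2}.
$$
By the case $m=1$, $u=0$ of what was just proved, the right side converges to the same expression for $X$. That expression tends to zero with $h$. Since
$$
|M^{(n)}(u)-M_h^{(n)}(u)|\le\sum_j\sup_{t\le mh}D_{nj}(t),
$$
we obtain $M^{(n)}(u)\to M(u)$. Lévy's continuity theorem gives (i).

(ii) By Lemma 2.1, $G$ is nonlattice, so $|\phi(\omega)|<1$ for $\omega\ne0$. Thus $T^k$ converges strongly to the projection on the invariant vectors, which are the constants. By (A.2), a product of the above type and a remote shift of another such product are asymptotically uncorrelated under the law of $Y$. These products span a dense subspace of $L^2$, so $Y$ is ergodic. ∎

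**Proof of Lemma 2.3.** Let $\Phi(z_1)=\Phi(z_2)=\zeta$ with $z_1\ne z_2$. In case (i) the points are on the imaginary axis, and $\gamma$ is the semicircle in $\overline{\mathbb H}$ with diameter $[z_1,z_2]$. In case (ii) they are in $\mathbb H$, and $\gamma$ is the segment joining them. For an integer $m\ge1$ and complex $(A,B)\ne(0,0)$, put
$$
h(z)=(\Phi(z)-\zeta)^m(A+B\Phi(z))\Phi'(z),\qquad c(t)=\int_\gamma e^{-zt}h(z)\,dz.
$$

In case (ii) the decay of $c,c',c''$ is immediate. In case (i), Assumption 1 gives $|\Phi(z)-\zeta|\le C\min_i|z-z_i|^\delta$, and on $\gamma$ we have $\min_i|z-z_i|\le2\operatorname{Re}z$. Also $|\Phi'(z)|\le1/\operatorname{Re}z$. If $m\delta\ge\beta+1$, then $|h(z)|\le C(\operatorname{Re}z)^\beta$ on $\gamma$. So $h$ is continuous on $\gamma$, and $|c^{(j)}(t)|\le C(1+t)^{-\beta}$ for $j\le2$.

For $k\ge0$, with $G_0$ the unit mass at zero,
$$
\int c\,dG_k=\int_\gamma\Phi(z)^kh(z)\,dz=0,
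$$
because the integrand has a primitive that is a polynomial in $\Phi$. Thus $c(0)=0$ and $V(c)=0$. Choose $(A,B)$ to satisfy the single linear equation $c'(0)=0$.

The function $c$ is entire. If it vanished identically, then $\int_\gamma z^jh(z)\,dz=0$ for all $j\ge0$. Polynomials are dense in the continuous functions on an arc, again by Mergelyan's theorem, so $h$ would vanish on $\gamma$. This is impossible since $\Phi$ is analytic and nonconstant. The real or the imaginary part of $c$ on $\mathbb R$ is the required function. ∎

**Proof of Lemma 2.4.** Note that $\rho(t+u)\le\rho(t)\rho(u)$, whence $\ell*\ell\le C\ell$, with convolution taken on $[0,\infty)$. Let $q_0=\ell/\int\ell$. For a probability density $q\le2q_0$ write $\bar q(t)=\int_t^\infty q$. Then $\rho(t)\bar q(t)\le C(1+t)^{-2}$, so we can fix $\lambda>0$ such that
$$
\lambda\int\rho\bar q\le\tfrac12\tag{A.3}
$$
for all such $q$.

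Consider the stationary alternating renewal process whose sojourns in state 1 are exponential with rate $\lambda$ and whose sojourns in state 0 have density $q$. Let $P_1$ be its law when started in state 1, and let $p_q(t)$ be the $P_1$-probability of state 1 at time $t$. Sojourns in state 0 begin at rate $\lambda p_q$, so $1-p_q=\lambda p_q*\bar q$. Therefore
$$
p_q(t)=1+\int_0^t\sum_{j\ge1}(-\lambda\bar q)^{*j},\qquad \frac1{\hat p_q(z)}=z+\lambda(1-\hat q(z)),\tag{A.4}
$$
where hats denote Laplace transforms. By (A.3),
$$
|p_q(t)-p_\infty|\le1/\rho(t),
$$
where $p_\infty=(1+\lambda\int\bar q)^{-1}$ is the stationary probability of state 1. Set $p=p_{q_0}$. It is smooth, by repeated differentiation of $1-p=\lambda p*\bar q_0$.

(i) Let $D(z)=z+\lambda(1-\hat q_0(z))$, and define
$$
c_1=c'+\lambda(c-q_0*c),\qquad c_2=c_1'+\lambda(c_1-q_0*c_1).
$$
By (2.2), $\hat c_1=D\hat c$, $\hat c_2=D^2\hat c$ and $|c_1|+|c_2|\le C\varepsilon_0\ell$. Put
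$$
q=q_0+\lambda^{-1}\sum_{j\ge0}(-1)^jc_2*c_1^{*j}.
$$
For small $\varepsilon_0$ the series converges and $|q-q_0|\le q_0$. Moreover
$$
\lambda(\hat q-\hat q_0)=D^2\hat c/(1+D\hat c).
$$
As $D(0)=0$, $q$ is a probability density. By (A.4), $1/\hat p_q=D/(1+D\hat c)$, that is, $p_q=p+c$. Since $c(t)\to0$, the value of $p_\infty$ is the same for $q$ and $q_0$. Let $Z^c$ be the process built from $q$.

(ii) Let $B$ be an event for the path on $[0,\infty)$, and $B_t$ its shift by $t$. Let $\beta(u)$ be the probability of $B$ given that a sojourn in state 0 of age $u$ is in progress at time 0. Then
$$
\begin{aligned}
P_1(B_t)&=p_q(t)P_1(B)+\lambda\int_0^tp_q(t-u)\bar q(u)\beta(u)\,du,\\
P(B)&=p_\infty P_1(B)+\lambda p_\infty\int_0^\infty\bar q(u)\beta(u)\,du.
\end{aligned}
$$
Using $1/\rho(t-u)\le\rho(u)/\rho(t)$ and (A.3), we get $|P_1(B_t)-P(B)|\le2/\rho(t)$.

Let $\sigma\ge0$ be the first time the stationary process is in state 1. It restarts there with law $P_1$. Hence
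$$
|P(B_t\mid\text{the path up to }\sigma)-P(B)|\le2\rho(\sigma)/\rho(t),
$$
the bound being trivial if $\sigma>t$. Since $E\rho(\sigma)=p_\infty(1+\lambda\int\rho\bar q)\le2$, (ii) follows.

(iii) The sampled sequence regenerates at each 1. The distances between successive ones are thus i.i.d., with some law $\gamma^c=(\gamma^c_j)$ and generating function $F_c$. The renewal equation reads
$$
\frac1{1-F_c(z)}=1+\sum_{k\ge1}z^k\int(p+c)\,dG_k.
$$
It gives
$$
F_c-F_0=(1-F_c)(1-F_0)\sum_{k\ge1}z^k\int c\,dG_k,
$$
so $\|\gamma^c-\gamma^0\|_1\le4V(c)$. By stationarity, the first 1 occurs at position $j$ with probability $p_\infty(1-\sum_{i<j}\gamma_i^c)$. Couple this position, truncated at $n+1$, and the next $n$ distances, for the two processes. The coupling fails with probability at most $2n\|\gamma^c-\gamma^0\|_1$. ∎

**Proof of Lemma 2.5.** Choose $0<\epsilon_n<\min(1,s_1/2)$ with $nP(\tau_1\le\epsilon_n)\to0$. Let $\xi$ be an independent centered Gaussian process in $\mathbb R^d$, with independent coordinates of covariance $(1-|t|/\epsilon_n)_+$. For $c\in\{0,c_n\}$ put $X^c=Z^c\mathbf e+\xi$.

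At lags exceeding $\epsilon_n$ the past and future of $\xi$ are independent. So Lemma 2.4(ii) gives Assumption 2. For $s\in J$, the joint density $f^c(\cdot;s)$ is a mixture of four fixed normal densities, with weights affine in $p(s)+c(s)$. This gives Assumption 3. Writing $\varphi$ for the standard normal density on $\mathbb R^d$,
$$
f^{c_n}((y,y');s)-f^0((y,y');s)=p_\infty c_n(s)\,[\varphi(y-\mathbf e)-\varphi(y)]\,[\varphi(y'-\mathbf e)-\varphi(y')].
$$
The supremum distance between the two targets is therefore at least $C^{-1}\sup_I|c_n|$.

Given $Z^c$ and sampling instants whose gaps all exceed $\epsilon_n$, the $\xi(t_k)$ are i.i.d. standard normal. Hence the total variation distance $v_n$ between the two laws of the data satisfies
$$
v_n\le8nV(c_n)+2nP(\tau_1\le\epsilon_n)\to0.
$$
By Le Cam's two-point inequality, the two risks of any estimator add up to at least $1-v_n$ times the distance between the targets. ∎

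**Proof of Lemma 2.6.** Fix $k\le N$ and $\theta\in\mathbb R^{2d}$, and let $\xi_j=\exp(i\langle\theta,(Y_j,Y_{j+k})\rangle)$. Let $l>j+k$. Given the sampling instants, the covariance of $\xi_j$ and $\xi_l$ is at most $16\alpha(t_l-t_{j+k})$ in modulus. Their conditional means depend on disjoint sets of gaps and are independent.

The expected number of renewals in a unit interval is bounded, so $\sum_lE\alpha(t_l)\le C$ by Assumption 2. The centered mean $\bar\xi(\theta)$ of $\xi_1,\dots,\xi_{n-k}$ thus satisfies $E|\bar\xi(\theta)|^2\le CN/n$.

By Fourier inversion, the centered $k$th term of (1.1) is bounded, uniformly in $x$, by
$$
|w_k(s)|\,(2\pi)^{-2d}\int e^{-b^2\|\theta\|^2/2}|\bar\xi(\theta)|\,d\theta.
$$
Take the supremum over $s$, take expectations and sum over $k$. ∎

**Proof of Lemma 2.7.** Substitute $v=t^{a/2}$ and put $\mu(v)=ve^{-t}m_x(t)$. Since $G_k$ is a gamma law of shape $ak$,
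$$
\int m_x\,dG_k=\frac2{a\Gamma(ak)}\int_0^\infty v^{2k-2}\mu(v)\,dv.\tag{A.5}
$$
This reduces the problem to weighted approximation by even polynomials. The case $a=2$ corresponds to the critical weight $e^{-|v|}$, for which logarithmic approximation rates go back to Freud et al. (1978).

Let $\chi$ be smooth, even, supported in $[-1,1]$ and equal to one near zero. Then $Q(v)=(2\pi)^{-1}\int\chi(\omega)\cos(\omega v)\,d\omega$ is rapidly decreasing, has integral one, and all its higher moments vanish. For $s\in I$ and $\sigma=s^{a/2}$ put
$$
W_s(v)=\Omega Q(\Omega(v-\sigma))+\Omega Q(\Omega(v+\sigma))=\frac1\pi\int\chi(\omega/\Omega)\cos(\omega\sigma)\cos(\omega v)\,d\omega.
$$
By (3.2) and $m_x\le b^{-2d}$, the function $\mu(|v|)$ differs from its Taylor polynomial of degree $r-1$ at $\sigma$ by at most
$$
C|v-\sigma|^r+Cb^{-2d}|v-\sigma|^{(2d+1)r},\qquad v\in\mathbb R.
$$
Integrate against $\Omega Q(\Omega(v-\sigma))$ and recall that $b=\Omega^{-r}$. This gives
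$$
\Big|\frac{e^s}\sigma\int_0^\infty W_s\mu\,dv-m_x(s)\Big|\le C\Omega^{-r}.\tag{A.6}
$$

We now replace $\cos(\omega v)$ by an even polynomial $S_\omega(v)=\sum_{k=1}^N\theta_k(\omega)v^{2k-2}$, to be chosen below. Define
$$
w_k(s)=\frac{a\Gamma(ak)e^s}{2\pi\sigma}\int\chi(\omega/\Omega)\cos(\omega\sigma)\theta_k(\omega)\,d\omega,
$$
$$
\Delta=\sup_{|\omega|\le\Omega}\int_0^\infty|S_\omega(v)-\cos\omega v|\,ve^{-v^{2/a}}dv.
$$
By (3.1), (3.2), (A.5) and (A.6), the bias is at most $C\Omega^{-r}+C\Omega b^{-2d}\Delta$. It is therefore enough to make $\Delta$ decrease faster than every power of $N$, while keeping $\Gamma(ak)|\theta_k(\omega)|\le CNe^N$ for $|\omega|\le\Omega$.

*Case $a<2$.* Let $S_\omega$ be the Taylor polynomial of $\cos\omega v$. Stirling's formula gives $\Gamma(aj+a)/(2j)!\le C^{j+1}(j!)^{a-2}$. So, for small $\varepsilon$ and all $j\ge0$,
$$
\frac{\Omega^{2j}\Gamma(aj+a)}{(2j)!}\le C\Big[\frac{(e^{-2}N)^j}{j!}\Big]^{2-a}.
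$$
The right side is at most $Ce^N$, which bounds the coefficients. Since $|S_\omega(v)-\cos\omega v|\le(\Omega v)^{2N}/(2N)!$, the case $j=N$ gives $\Delta\le Ce^{-(2-a)N}$.

*Case $a=2$.* The function $\zeta(u)=(2/\pi)\operatorname{artanh}u$ maps the unit disc onto the strip $|\operatorname{Im}\zeta|<1/2$. Consider the generating function, of Meixner–Pollaczek type,
$$
\cos(v\zeta(u))=\sum_{j\ge0}P_j(v)u^j.
$$
Each $P_j$ is a real even polynomial of degree at most $j$. Cauchy's estimate gives $|P_j(v)|\le e^{v/2}$ for $v\ge0$. Put
$$
S_\omega(v)=\sum_{j<N}P_j(v)\tanh^j(\pi\omega/2).
$$
As $1-\tanh(\pi\Omega/2)\ge e^{-\pi\Omega}=N^{-1/2}$, we have $\Delta\le CN^{1/2}e^{-\sqrt N}$. Also $|\zeta(u)|\le1$ on $|u|=1/2$, so the coefficient of $v^{2k-2}$ in $P_j$ is at most $2^j/(2k-2)!$ in modulus. Hence $\Gamma(2k)|\theta_k(\omega)|\le2N\,2^N$. ∎

**Proof of Lemma 2.8.** The construction is a damped form of Stieltjes' example of a function with vanishing moments. Let $\nu=2/a$ and fix an integer $l$ with $al>2$. We shall find an even entire function $h\not\equiv0$, real on $\mathbb R$, with a zero of order at least $2l$ at the origin, such that
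$$
|h^{(j)}(v)|\le Ce^{-2|v|^\nu}\qquad(v\in\mathbb R,\ j\le2),\tag{A.7}
$$
and such that
$$
S(\Omega)=\sum_{k\ge1}\frac1{\Gamma(ak)}\Big|\int_{\mathbb R}v^{2k-1}h(v)e^{i\Omega v}dv\Big|
$$
obeys the bound asserted for $V(c)$. Given $h$, put
$$
c(t)=\varepsilon\Omega^{-r}e^th(t^{a/2})\sin(\Omega t^{a/2}).
$$

Let $j\le2\le r$ and $\Omega\ge1$. Then $|c^{(j)}(t)|$ is at most $C\varepsilon t^{al-j}$ for $t\le1$, and at most $C\varepsilon e^{-t}$ for $t\ge1$. On $J$, all derivatives up to order $r$ are at most $C\varepsilon$. So $c$ is admissible for a small fixed $\varepsilon$.

Since $|h(t^{a/2})|$ is bounded below on some subinterval of $I$, we have $\sup_I|c|\ge C^{-1}\Omega^{-r}$ for large $\Omega$. Finally, $v^{2k-1}h(v)\sin\Omega v$ is even, so the substitution in (A.5) gives $V(c)\le CS(\Omega)$. It remains to construct $h$.

*Case $a<2$.* Here $\nu>1$. There is an entire function $h_0\not\equiv0$ with
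$$
|h_0(v+iy)|\le C\exp(-|v|^\nu/C+C|y|^\nu).
$$
This is the nontriviality of the space $S_{1/\nu}^{1-1/\nu}$ of Gel'fand and Shilov (1968, Chapter IV, Sections 7 and 8). Put $h_1(z)=h_0(z)\overline{h_0(\bar z)}$ and $h(z)=z^{2l}h_1(Bz)h_1(-Bz)$. For large $B$,
$$
|h(z)|\le C\exp(-3|z|^\nu+C|\operatorname{Im}z|^\nu),
$$
and (A.7) follows from Cauchy's estimate.

By Stirling's formula, $\sum_k|z|^{2k-1}/\Gamma(ak)\le Ce^{2|z|^\nu}$. Moving the line of integration to $\operatorname{Im}z=y>0$ therefore gives
$$
S(\Omega)\le C\exp(-\Omega y+Cy^\nu).
$$
Take $y$ to be a small multiple of $\Omega^{1/(\nu-1)}$, and note that $\nu/(\nu-1)=2/(2-a)$.

*Case $a=2$.* Let $H$ be the derivative of order $2l$ of $\exp(-\cosh(\zeta/4))$. For $|\operatorname{Im}\zeta|\le4$ we have $\operatorname{Re}\cosh(\zeta/4)\ge\frac12\cosh(\operatorname{Re}\zeta/4)$. Hence
$$
|H(\zeta)|\le C\exp(-e^{|\operatorname{Re}\zeta|/4}/C),\qquad|\operatorname{Im}\zeta|\le3.
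$$
Put $h(v)=(2\pi)^{-1}\int H(\zeta)e^{-i\zeta v}d\zeta$. This function is entire, even, real on $\mathbb R$ and divisible by $v^{2l}$. Moving the line of integration gives (A.7).

The $k$th term of $S(\Omega)$ is $|H^{(2k-1)}(\Omega)|/(2k-1)!$. By Cauchy's estimate on a circle of radius 2, it is at most $C4^{-k}\exp(-e^{\Omega/4}/C)$. Summing over $k$ completes the proof. ∎
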